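\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Med}{\operatorname{Med}}
\newcommand{\Xeq}{X_{\mathrm{eq}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Convergence for Continuous-Time\\ Weighted-Median Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous-time weighted-median model, each individual moves toward a weighted median of the opinions in a fixed influence network. Han, Hendrickx, Chen and Mei proved that every solution converges to an equilibrium. We give a short, self-contained proof of their theorem, for every row-stochastic influence matrix and every initial condition. At each instant, an individual's median has the same value and the same right derivative as one of the opinions. A two-line computation, in the style of Bernstein's gradient estimates, then shows that $\max_i\,(x_i^2+t\dot x_i^2)$ never increases. Hence the velocities tend to zero, and stability of the equilibria gives convergence. The proof needs no analysis of invariant sets and no asymptotic regularity theorem for non-expanding maps. The same computation gives exponential convergence with exponent $(\ln 2)/n^2$ on every network of $n$ individuals, and the order $n^{-2}$ is optimal in the worst case.
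\end{abstract}

\noindent\emph{Key words:} Opinion dynamics; Weighted median; Maximum principle; Convergence.

\section{Introduction}

\subsection{Background and Motivations}

Weighted-median opinion dynamics describe individuals who respond to the median, rather than the average, of the opinions around them \cite{Mei22}. Han, Hendrickx, Chen and Mei \cite{HHCM} study the continuous-time model $\dot x=\Med(x)-x$. Their central result \cite[Theorem~11]{HHCM} is that every solution converges to an equilibrium, whatever the influence network. Their criteria for consensus and disagreement rest on it.

The difficulty is to exclude persistent motion. The network is directed, the opinion that an individual follows changes over time, and the equilibria form a continuum. We show that one explicit monotone quantity excludes such motion.

\subsection{Literature Review}

The weighted-median mechanism was introduced in \cite{Mei22}. Its asynchronous discrete-time version was analyzed in \cite{Mei24}, where the equilibria are described by cohesive sets. The proof in \cite{HHCM} builds on that description. It obtains invariant sets from the Bony--Brezis theorem and sorts the non-equilibrium states into two classes. It proves an escape lemma for each class, one of them by induction on the number of tied opinions. It then shows that escaping states belong to no $\omega$-limit set, and concludes by stability.

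A second route uses only that $\Med$ is non-expanding in the maximum norm and has a fixed point. Borkar and Soumyanath \cite{BS} proved convergence of $\dot x=T(x)-x$ for all such maps $T$. For non-expanding maps, the substantial step is \emph{asymptotic regularity}, that is, $T(x)-x\to0$ along the trajectory. Ishikawa \cite{Ish} proved it for bounded averaged iterations, by comparing the residual with the displacement over longer and longer windows. Baillon and Bruck \cite{BB} obtained the rate $O(t^{-1/2})$. See also Bravo, Cominetti and Pavez-Sign\'e \cite[Theorems~1.1 and~5.1]{BCP}, who bound the distances between all pairs of iterates and evaluate the bounds with a Markov chain on $\mathbb{Z}^2$. The closest recent work is that of Cheng and Mei \cite{CM}. They prove convergence of a discrete-time model with inertia that mixes medians and averages, and they quote asymptotic regularity from \cite{BCP}.

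We borrow three ideas. The first is to write medians with maxima and minima, as is classical for stack filters \cite{WCG}. Formula \eqref{eq:clamp} for the tie-breaking rule also appears in \cite{CM}. The second is Bernstein's technique from partial differential equations, which bounds a derivative of $u$ by applying the maximum principle to a function such as $u^2+t|\nabla u|^2$. See \cite{CDV} for an account and for nonlocal versions. The third is the standard passage from asymptotic regularity to convergence, used for instance in \cite{BCP,CM}.

\subsection{Contribution}

First, we prove the convergence theorem of \cite{HHCM} at full strength, including non-unique medians and the description of the possible limits. The new step is identity \eqref{eq:key}. It replaces the classification of states and the escape lemmas in the first route, and the asymptotic regularity theorem in the second. Beyond elementary calculus, the proof uses only the existence and uniqueness theorem for Lipschitz differential equations.

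Second, we recover the consensus criterion of \cite{HHCM}. We also recover its disagreement criterion when no individual gives weight exactly $1/2$ to a set of individuals. With such ties that criterion can fail, and we prove a version that holds for all weights.

Third, we deduce from the same identity an exponential rate that depends only on the number of individuals. The convergence proof does not use these two additions. We do not revisit the empirical and pinning-control results of \cite{HHCM}.

\subsection{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:dyn} contains the whole convergence proof and the two criteria. Section~\ref{sec:rate} discusses the rate, and Section~\ref{sec:concl} concludes. The appendices prove the two additions.

\section{Basic Definitions and Model Setup}\label{sec:model}

Let $\V=\{1,\dots,n\}$ be the set of individuals. The \emph{influence matrix} $W=(w_{ij})$ is a fixed non-negative $n\times n$ matrix whose rows sum to $1$. Nothing else is assumed about it. For $S\subseteq\V$, write $w_i(S)=\sum_{j\in S}w_{ij}$, and let $\mathbf{1}_S$ be the indicator vector of $S$. The norm is always $\norm{x}=\max_i|x_i|$.

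A prime denotes the \emph{right} derivative in time. We use the standard fact that a continuous function on $[0,\infty)$ is non-increasing if its right derivative exists and is non-positive at every point.

\begin{definition}[Weighted median]
An entry $m\in\{x_1,\dots,x_n\}$ of $x\in\R^n$ is a \emph{weighted median for individual $i$} if
\[
w_i(\{j:x_j<m\})\le\tfrac12\qquad\text{and}\qquad w_i(\{j:x_j>m\})\le\tfrac12 .
\]
The one closest to $x_i$ is denoted by $\Med_i(x)$.
\end{definition}

Lemma~\ref{lem:med} below shows in particular that $\Med_i(x)$ is well defined.

\begin{definition}[The model of \cite{HHCM}]
With $\Med=(\Med_1,\dots,\Med_n)$, the \emph{continuous-time weighted-median opinion dynamics} is
\begin{equation}\label{eq:dyn}
\dot x(t)=\Med(x(t))-x(t),\qquad x(0)=x_0\in\R^n .
\end{equation}
An \emph{equilibrium} is a vector $p$ with $\Med(p)=p$. A \emph{consensus} is a vector whose entries are all equal.
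\end{definition}

\section{Dynamical Behavior of the Model}\label{sec:dyn}

Two network notions appear in the statements. The first describes the equilibria. The second is used only in the disagreement criterion.

\begin{definition}[Maximal cohesive set \cite{Mei24}]
A non-empty set $S\subseteq\V$ is \emph{maximal cohesive} if $w_i(S)\ge1/2$ for all $i\in S$ and $w_i(S)\le1/2$ for all $i\notin S$.
\end{definition}

\begin{definition}[Pivotal link]\label{def:pivotal}
The link $(i,j)$ from $i$ to $j$ is \emph{pivotal} if $w_i(S)>1/2\ge w_i(S\setminus\{j\})$ for some $S\subseteq\V$.
\end{definition}

\subsection{Lemmas on Max--Min Functions}

A \emph{max--min function} on $\R^n$ is a function built from the coordinates $x_1,\dots,x_n$ by taking finitely many maxima and minima.

\begin{lemma}[Max--min functions]\label{lem:maxmin}
Let $F$ be a max--min function.
\begin{enumerate}
\item[(1)] For all $x,y\in\R^n$, we have $|F(x)-F(y)|\le\norm{x-y}$.
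\item[(2)] If a curve $z$ in $\R^n$ has a right derivative at $t$, then so does $F\circ z$, and there is an index $j$ for which both
\[
F(z(t))=z_j(t)\qquad\text{and}\qquad (F\circ z)'(t)=z_j'(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements hold for coordinates, so it suffices to check that they pass to the maximum and the minimum of two functions. For (1), changing two numbers by at most $\delta$ each changes their maximum by at most $\delta$.

For (2), let the scalar functions $g$ and $h$ have right derivatives at $t$, with $g(t)\ge h(t)$, say. If $g(t)>h(t)$, then $\max\{g,h\}=g$ on some interval $[t,t+\varepsilon)$. If $g(t)=h(t)$, the forward difference quotient of $\max\{g,h\}$ is the larger of those of $g$ and $h$, so it tends to $\max\{g'(t),h'(t)\}$. In both cases, $\max\{g,h\}$ shares its value and its right derivative with one of $g,h$. The minimum is treated in the same way.
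\end{proof}

\begin{lemma}[Formula for the median]\label{lem:med}
Each $\Med_i$ is a max--min function.
\end{lemma}

\begin{proof}
Call $S$ a \emph{majority} if $w_i(S)>1/2$. With $S$ ranging over all majorities, set
\[
a=\max_S\,\min_{j\in S}x_j,\qquad b=\min_S\,\max_{j\in S}x_j .
\]
Any two majorities intersect, so $a\le b$. The set $\{j:x_j>m\}$ is a majority exactly when $m<a$, and $\{j:x_j<m\}$ is a majority exactly when $m>b$. The weighted medians are therefore the entries of $x$ that lie in $[a,b]$. Since $a$, $b$ and $x_i$ are all entries of $x$, the one closest to $x_i$ is
\begin{equation}\label{eq:clamp}
\Med_i(x)=\max\{a,\min\{x_i,b\}\}.
\end{equation}
This is a max--min function of $x$.
\end{proof}

\subsection{Main Results}

Theorems~\ref{thm:exist} and~\ref{thm:eq} recover Theorems~8 and~9 of \cite{HHCM}.

\begin{theorem}[Existence and uniqueness]\label{thm:exist}
For all $x,y\in\R^n$, we have $\norm{\Med(x)-\Med(y)}\le\norm{x-y}$. For each $x_0$, system \eqref{eq:dyn} has a unique solution on $[0,\infty)$, and it is continuously differentiable.
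\end{theorem}

\begin{proof}
Lemmas~\ref{lem:maxmin}(1) and~\ref{lem:med} give the inequality. The vector field is thus globally Lipschitz, and the Picard--Lindel\"of theorem applies.
\end{proof}

\begin{theorem}[Equilibria and stability]\label{thm:eq}
The set of equilibria of \eqref{eq:dyn} is
\[
\Xeq=\bigl\{p\in\R^n:\ \text{for each $c\in\R$, the set $\{j:p_j\ge c\}$ is empty or maximal cohesive}\bigr\}.
\]
For each $p\in\Xeq$ and each solution $x$, the distance $\norm{x(t)-p}$ is non-increasing. In particular, $p$ is Lyapunov stable.
\end{theorem}

\begin{proof}
The equality $\Med_i(p)=p_i$ says that $p_i$ is a weighted median for $i$, that is,
\[
w_i(\{j:p_j\ge p_i\})\ \ge\ \tfrac12\ \ge\ w_i(\{j:p_j>p_i\}).
\]
Among the sets $\{j:p_j\ge c\}$, the one on the left is the smallest that contains $i$, and the one on the right is the largest that does not. Hence these inequalities hold for all $i$ exactly when $p\in\Xeq$.

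Now let $D=\max_k(x_k-p_k)^2$ and fix a time. By Lemma~\ref{lem:maxmin}(2), there is an index $i$ with $|x_i-p_i|=\norm{x-p}$ and
\[
D'=2(x_i-p_i)\dot x_i=2(x_i-p_i)\bigl(\Med_i(x)-\Med_i(p)\bigr)-2(x_i-p_i)^2 .
\]
This is non-positive, because $|\Med_i(x)-\Med_i(p)|\le\norm{x-p}$.
\end{proof}

We come to the main theorem.

\begin{theorem}[Convergence]\label{thm:conv}
For every influence matrix $W$ and every $x_0\in\R^n$, the solution of \eqref{eq:dyn} converges to a point $x^*\in\Xeq$ as $t\to\infty$.
\end{theorem}

It rests on the following proposition.

\begin{proposition}[A monotone quantity]\label{prop:key}
Let $x$ be a solution of \eqref{eq:dyn}, let $v=\dot x$, and set
\[
E_k(t)=x_k(t)^2+t\,v_k(t)^2 .
\]
Then $E=\max_kE_k$ is non-increasing.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:maxmin} and~\ref{lem:med}, $v=\Med(x)-x$ is continuous and has a right derivative everywhere. The same is then true of each $E_k$ and of $E$.

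Fix $t\ge0$ and apply Lemma~\ref{lem:maxmin}(2) twice. Applied to the maximum, it gives an index $i$ with $E=E_i$ and $E'=E_i'$ at time $t$. Applied to $\Med_i$, it gives an index $j$ with
\begin{equation}\label{eq:follow}
v_i=x_j-x_i,\qquad v_i'=v_j-v_i
\end{equation}
at time $t$. Substituting \eqref{eq:follow} into $E_i'=2x_iv_i+v_i^2+2t\,v_iv_i'$ gives
\begin{equation}\label{eq:key}
\begin{aligned}
E_i'&=x_j^2-x_i^2+2t\,v_i(v_j-v_i)\\
&=E_j-E_i-t\,(v_j-v_i)^2 .
\end{aligned}
\end{equation}
Since $E_j\le E=E_i$, we get $E'\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By Proposition~\ref{prop:key}, $E(t)\le E(0)=\norm{x_0}^2$. So for $t>0$,
\[
\norm{x(t)}\le\norm{x_0}\qquad\text{and}\qquad\norm{\Med(x(t))-x(t)}\le\norm{x_0}/\sqrt t .
\]
By the first bound, $x(t_k)\to x^*$ for some $x^*$ and some times $t_k\to\infty$. By the second bound and continuity, $\Med(x^*)=x^*$. By Theorem~\ref{thm:eq}, $x^*\in\Xeq$ and $\norm{x(t)-x^*}$ is non-increasing. This distance tends to $0$ along $t_k$, so it tends to $0$.
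\end{proof}

The next theorem is a consequence of convergence. It is proved in Appendix~\ref{app:cons}.

\begin{theorem}[Consensus and disagreement]\label{thm:cons}
For every influence matrix $W$, the following hold.
\begin{enumerate}
\item[(1)] Every solution of \eqref{eq:dyn} converges to a consensus if and only if there is no maximal cohesive set other than $\V$.
\item[(2)] Suppose that no node can be reached from all other nodes along pivotal links. Then the initial conditions that lead to a consensus form a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Theorem~12]{HHCM}, statement (2) is given for \emph{decisive} links, for which both inequalities in Definition~\ref{def:pivotal} are strict. The two notions agree if $w_i(S)\ne1/2$ for all $i$ and $S$. Otherwise the statement with decisive links can fail. Take $n=3$ and $w_{ij}=1/2$ for all $i\ne j$. No link is decisive. Yet no set of one or two individuals is maximal cohesive, so every solution converges to a consensus by (1).
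\end{remark}

\section{Further Discussion: The Rate of Convergence}\label{sec:rate}

The $O(t^{-1/2})$ bound on the speed is known for general non-expanding maps with a fixed point \cite{BB,BCP}. For medians it can be iterated. A small speed confines each opinion to a short interval for all later times, and a short interval improves the bound on the speed. Combining a residual bound with an error bound in this way is a familiar device; see \cite{KCSB} for a recent instance. Here it gives explicit constants.

\begin{proposition}[Exponential rate]\label{prop:rate}
Let $x$ be a solution of \eqref{eq:dyn} with limit $x^*$, and let $R=\max_ix_i(0)-\min_ix_i(0)$. For every influence matrix $W$ and all $t\ge0$,
\[
\norm{x(t)-x^*}\le 2^{-\lfloor t/n^2\rfloor}R .
\]
\end{proposition}

The proof is in Appendix~\ref{app:rate}. The time scale $n^2$ is optimal up to a constant factor. On the directed cycle with $n\ge3$ nodes, \eqref{eq:dyn} reads $\dot x_k=x_{k+1}-x_k$, with indices modulo $n$. For $\theta=2\pi/n$, it has the solution
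\[
x_k(t)=e^{-(1-\cos\theta)t}\cos(k\theta+t\sin\theta),
\]
whose decay exponent is $1-\cos\theta\le2\pi^2/n^2$.

\section{Conclusions}\label{sec:concl}

A weighted median is a max--min function, so at each instant it follows one individual in both position and velocity. This makes $\max_i(x_i^2+t\dot x_i^2)$ non-increasing. Since the distance to each equilibrium is also non-increasing, every solution converges. Cohesive sets are needed to describe the limit, but not to prove that it exists or to bound the time taken to approach it.

\appendix

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

(1) By Theorem~\ref{thm:conv}, the individuals with the largest limiting opinion form a maximal cohesive set. If $\V$ is the only such set, the limit is a consensus. Conversely, if $S\ne\V$ is maximal cohesive, then $\mathbf{1}_S\in\Xeq$ gives a constant solution that is not a consensus.

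(2) In the proof of Lemma~\ref{lem:med}, the values $a$ and $b$ do not change if $S$ ranges only over the inclusion-minimal majorities. If $j$ belongs to such a majority, then $(i,j)$ is pivotal. Thus $\Med_i$ is a max--min function of $x_i$ and of the $x_j$ with $(i,j)$ pivotal.

In the graph of pivotal links, every node can reach a strongly connected component that no link leaves. By the hypothesis, there are at least two such components, say $S_1$ and $S_2$. The opinions in each of them obey a closed system of equations. Max--min functions commute with adding the same constant to all their arguments. So replacing $x_0$ by $x_0+\alpha\mathbf{1}_{S_1}$ adds $\alpha$ to the limiting opinions in $S_1$ and leaves those in $S_2$ unchanged.

Each line parallel to $\mathbf{1}_{S_1}$ therefore contains at most one initial condition that leads to a consensus. These initial conditions form a Borel set, because $x_0\mapsto x^*$ is the pointwise limit of the continuous maps $x_0\mapsto x(k)$, $k=1,2,\dots$. By Fubini's theorem, this set has measure zero.\qed

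\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Given $y\in\R^n$, let $r=\norm{\Med(y)-y}$. Sort the entries of $y$ and cut the list at every gap larger than $r$. This divides the individuals into blocks whose opinions span pairwise disjoint intervals. Let $[l_i,u_i]$ be the interval of the block of $i$, and put $\ell(y)=\norm{u-l}$. Then
\begin{equation}\label{eq:length}
\ell(y)\le(n-1)\norm{\Med(y)-y}.
\end{equation}

\emph{The solution from $y$ stays in the box $B=\prod_i[l_i,u_i]$.} The number $\Med_i(y)$ is an entry of $y$ within distance $r$ of $y_i$, so it lies in $[l_i,u_i]$. Let $g$ send each entry of $y$ to the left endpoint of its interval. Since $g$ is non-decreasing, it commutes with maxima and minima. Hence $\Med_i(l)=g(\Med_i(y))=l_i$ for all $i$. Likewise $\Med(u)=u$. Max--min functions are non-decreasing in each argument, so $\Med$ maps $B$ into itself. By convexity, so does the Euler step $z\mapsto(1-h)z+h\Med(z)$ for $0<h\le1$. Euler approximations converge for Lipschitz vector fields, and $B$ is closed. So the solution $x$ with $x(0)=y$ stays in $B$. Its limit $x^*$ also lies in $B$, and therefore
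\begin{equation}\label{eq:trap}
\norm{x(t)-x^*}\le\ell(y)\qquad\text{for all }t\ge0 .
\end{equation}

\emph{The length $\ell$ is at least halved in time $n^2$.} Let $c=(l+u)/2$. In \eqref{eq:follow}, the number $x_j(t)=\Med_i(x(t))$ lies in both $[l_j,u_j]$ and $[l_i,u_i]$. So $i$ and $j$ belong to the same block, and $c_i=c_j$. Thus \eqref{eq:follow} remains true with $x-c$ in place of $x$, and the proof of Proposition~\ref{prop:key} applies to $E_k=(x_k-c_k)^2+tv_k^2$. It gives
\[
\sqrt t\,\norm{v(t)}\le\norm{y-c}\le\ell(y)/2 .
\]
Taking $t=n^2$ and applying \eqref{eq:length} to $x(n^2)$, we obtain $\ell(x(n^2))\le\ell(y)/2$.

Since $\ell(x_0)\le R$, induction gives $\ell(x(kn^2))\le2^{-k}R$ for the solution starting at $x_0$ and every integer $k\ge0$. Now apply \eqref{eq:trap} with $y=x(kn^2)$ and $k=\lfloor t/n^2\rfloor$.\qed

\begin{thebibliography}{99}

\bibitem{BB}
J.-B. Baillon and R. E. Bruck.
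The rate of asymptotic regularity is $O(1/\sqrt n)$.
In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, pages 51--81. Dekker, 1996.

\bibitem{BS}
V. S. Borkar and K. Soumyanath.
An analog scheme for fixed point computation. I. Theory.
\emph{IEEE Transactions on Circuits and Systems I}, 44(4):351--355, 1997.

\bibitem{BCP}
M. Bravo, R. Cominetti, and M. Pavez-Sign\'e.
Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces.
\emph{Mathematical Programming}, 175:241--262, 2019. arXiv:1705.09340, whose numbering we use.

\bibitem{CDV}
X. Cabr\'e, S. Dipierro, and E. Valdinoci.
The Bernstein technique for integro-differential equations.
arXiv:2010.00376, 2020.

\bibitem{CM}
J. Cheng and W. Mei.
Equilibria and consensus in mixed weighted-average and weighted-median opinion dynamics: The consensus-promoting role of weighted-average individuals.
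arXiv:2610.16406, 2026.

\bibitem{HHCM}
Y. Han, J. M. Hendrickx, G. Chen, and W. Mei.
Modeling, analysis, and control of continuous-time weighted-median opinion dynamics.
arXiv:2404.16318. An earlier version (2024), by Y. Han, G. Chen, F. D\"orfler, and W. Mei, is titled \emph{The continuous-time weighted-median opinion dynamics}.

\bibitem{Ish}
S. Ishikawa.
Fixed points and iteration of a nonexpansive mapping in a Banach space.
\emph{Proceedings of the American Mathematical Society}, 59(1):65--71, 1976.

\bibitem{KCSB}
A. Kar, S. Chandak, R. Singh, and S. Bhatnagar.
$O(1/n)$ convergence rate for RVI $Q$-learning.
arXiv:2611.07676, 2026.

\bibitem{Mei22}
W. Mei, F. Bullo, G. Chen, J. M. Hendrickx, and F. D\"orfler.
Micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism.
\emph{Physical Review Research}, 4(2):023213, 2022.

\bibitem{Mei24}
W. Mei, J. M. Hendrickx, G. Chen, F. Bullo, and F. D\"orfler.
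Convergence, consensus and dissensus in the weighted-median opinion dynamics.
\emph{IEEE Transactions on Automatic Control}, 2024.

\bibitem{WCG}
P. D. Wendt, E. J. Coyle, and N. C. Gallagher.
Stack filters.
\emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 34(4):898--911, 1986.

\end{thebibliography}

\end{document}
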